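# Delay-coordinate kernels and Koopman operators under ergodic sampling: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous flow with a compactly supported invariant probability measure, observed through a continuous function at a sampling interval whose time-step map is ergodic. Das and Giannakis showed that Markov operators built from delay-coordinate data converge in norm, as the number of delays grows, to a compact operator commuting with the whole Koopman group. We prove this theorem from the mean ergodic theorem and a pigeonhole argument. The proof uses no generator, eigenfunctions, spectral decomposition or pointwise ergodic theorem. An explicit symmetrization makes the approximating operators both Markov and self-adjoint without changing their limit. The annihilation of the continuous spectrum and a formula for the limit kernel are then derived as corollaries.

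## 1. Introduction

A common way to extract patterns from a time series is to compare long windows of observations by means of a kernel, and to compute the eigenfunctions of the resulting integral operator. Longer windows tend to produce eigenfunctions that isolate individual timescales [1, 8]. Giannakis [6] explained this effect for smooth systems with pure point spectrum. Das and Giannakis [4] removed the smoothness and spectral hypotheses. Their main theorem says that, if the sampled system is ergodic, the normalized operators have an infinite-delay limit that commutes with the Koopman operators of the flow.

The limit exists because the squared distance between two windows is an ergodic average. The delicate point is that this average involves only multiples of the sampling interval, whereas commutation is asserted at every real time. In [4], this step is made through the generator of the product flow. The later treatment in [9, Appendix C.3] also works with that generator. In [7], the averages are taken in continuous time, which makes flow invariance automatic but changes the operators.

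The purpose of this note is to make that step without spectral theory. Ergodicity forces the distance between the rows of the limit kernel at two given times along an orbit to be independent of the orbit. By the pigeonhole principle, any real time can then be replaced by a sampling time with arbitrarily small error. The rest of the theorem is a matter of passing to the limit in bounded expressions.

## 2. Assumptions and statement of main results

We work under the standing hypothesis of [4].

**Assumption 1.** $\Phi^t$, $t\in\mathbb R$, is a continuous flow on a topological manifold $M$, preserving a Borel probability measure $\mu$ with compact support $X$. The observation map $F:M\to\mathbb R^d$ is continuous. The sampling interval $\Delta t$ is such that $T=\Phi^{\Delta t}$ is ergodic for $\mu$.

The set $X$ is invariant, compact and metrizable, so $L^1(X,\mu)$ is separable. All integrals below are over $X$ or $X\times X$.

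**Koopman and kernel integral operators.** The Koopman operators are the unitary operators $U^tf=f\circ\Phi^t$ on $L^2(X,\mu)$. A kernel $k\in L^2(\mu\times\mu)$ defines the compact operator
$$Kf(x)=\int k(x,y)f(y)\,d\mu(y),\qquad \|K\|\le\|k\|_{L^2}.\tag{1}$$
The kernel and its operator are *Markov* if $k\ge0$ and $K1=1$. A Markov operator is *ergodic* if it fixes only the constant functions.

**Delay-coordinate kernels.** Let $F_Q(x)=(F(x),F(Tx),\dots,F(T^{Q-1}x))$. Fix a continuous, strictly positive shape function $h$ on $\mathbb R$, for instance the Gaussian $h(s)=e^{-s^2/\epsilon}$ used in [4]. For $x,y\in M$, set
$$d_Q^2(x,y)=\frac1Q\sum_{q=0}^{Q-1}|F(T^qx)-F(T^qy)|^2,\qquad k_Q=h\circ d_Q.\tag{2}$$
The diffusion maps normalization [3] employed in [4] is
$$\rho_Q=K_Q1,\qquad \sigma_Q=K_Q(1/\rho_Q),\qquad \tilde p_Q(x,y)=\frac{k_Q(x,y)}{\sigma_Q(x)\rho_Q(y)},\tag{3}$$
where the integrals (1) are evaluated at every point of $M$.

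Theorem 1 of [4] asks for symmetric Markov kernels. As noted in Section 4.3 of that paper, $\tilde p_Q$ is not symmetric in general. To obtain the statement in full, we also define
$$b_Q(x,y)=\min\{\tilde p_Q(x,y),\tilde p_Q(y,x)\},\qquad r_Q(x)=1-\int b_Q(x,y)\,d\mu(y),$$
$$p_Q(x,y)=\frac{b_Q(x,y)+r_Q(x)+r_Q(y)}{1+\int r_Q\,d\mu}.\tag{4}$$
Let $\tilde P_Q$ and $P_Q$ be the operators with kernels $\tilde p_Q$ and $p_Q$.

**Theorem 1.** *Let Assumption 1 hold, and let $h$ be continuous and strictly positive. There is a kernel $p:M\times M\to\mathbb R$, lying in $L^\infty(\mu\times\mu)$, whose operator $P$ is real, self-adjoint, compact, Markov and ergodic, and for which the following hold.*

*(i) $P$ commutes with $U^t$ for every $t\in\mathbb R$.*

*(ii) Both $p_Q$ and $\tilde p_Q$ converge to $p$ in $L^s(\mu\times\mu)$ for $1\le s<\infty$. Both $P_Q$ and $\tilde P_Q$ converge to $P$ in operator norm.*

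*(iii) The kernels $p_Q$ and $\tilde p_Q$ are continuous and strictly positive on $M\times M$, and depend on $(x,y)$ only through $(F_Q(x),F_Q(y))$. Their operators are real, compact, Markov and ergodic. Moreover, $p_Q$ is symmetric and $P_Q$ is self-adjoint.*

The assertions about $P_Q$ give [4, Theorem 1] as stated. Those about $\tilde P_Q$ show that $P$ is the operator constructed in [4].

The spectral description of $P$ is a consequence of the theorem. Let $\mathcal D$ be the closed span of the Koopman eigenfunctions, that is, the joint eigenfunctions of the $U^t$. Let $\{z_j\}$ be an orthonormal basis of $\mathcal D$ consisting of such functions, with $z_0=1$. Write $\hat F_j=\int\bar z_jF\,d\mu\in\mathbb C^d$ and $F_{\mathcal D}=\sum_j\hat F_jz_j$.

**Corollary 2.** *Under the hypotheses of Theorem 1:*

*(i) Every $z_j$ is an eigenfunction of $P$, the range of $P$ lies in $\mathcal D$, and $P$ vanishes on $\mathcal D^\perp$.*

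*(ii) The kernel $p$ is a.e. a constant multiple of $h\circ d_\infty$, where*
$$d_\infty^2(x,y)=2\|F-F_{\mathcal D}\|_{L^2}^2+\sum_j|\hat F_j|^2\,|z_j(x)-z_j(y)|^2.\tag{5}$$

*(iii) If the $z_j$ are continuous, then $p$ agrees a.e. with a continuous function on $X\times X$.*

**Remark.** The continuity of $p$ is obtained in [4, Theorem 4] under the further assumption that $F_{\mathcal D}$ is continuous. Claim (iii) does not need that assumption.

**Outline of the paper.** Section 3 contains the pigeonhole argument. Section 4 treats the limit $Q\to\infty$. The two results are proved in Section 5, and Section 6 compares the argument with earlier ones.

## 3. Invariant kernels of ergodic systems

Call a bounded Borel function $g$ on $X\times X$ *$T$-invariant* if $g(Tx,Ty)=g(x,y)$ a.e. Since $T$ preserves $\mu$, the row integral $\int g(x,y)\,d\mu(y)$ is then a $T$-invariant function of $x$. By ergodicity,
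$$\int g(x,y)\,d\mu(y)=\iint g\,d\mu\,d\mu\qquad\text{for a.e. }x.\tag{6}$$
This identity will give both the commutation relation and the Markov normalization of the limit.

**Lemma 3.** *Under Assumption 1, let $k$ be a bounded, symmetric, $T$-invariant kernel. Then for every $t\in\mathbb R$ we have $k(\Phi^tx,\Phi^ty)=k(x,y)$ a.e., and $K$ commutes with $U^t$.*

*Proof.* Put $S=\Phi^t$ and fix $\eta>0$. Countably many balls of radius $\eta$ cover $L^1(X,\mu)$. For the center $u$ of one of them, the set
$$A=\{x\in X:\|k(x,\cdot)-u\|_{L^1}<\eta\}$$
therefore has positive measure. By ergodicity, the sets $T^{-n}A$, $n\in\mathbb Z$, cover almost all of $X$. Choose $n$ with $\mu(S^{-1}A\cap T^{-n}A)>0$, and set
$$g(x,y)=|k(Sx,y)-k(T^nx,y)|.$$

Since $S$ and $T^n$ preserve $\mu$ and commute with $T$, the function $g$ is $T$-invariant. For $x\in S^{-1}A\cap T^{-n}A$, both $Sx$ and $T^nx$ lie in $A$, so $\int g(x,y)\,d\mu(y)<2\eta$. This holds on a set of positive measure, so (6) gives $\iint g<2\eta$.

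By the invariance and symmetry of $k$, for a.e. $(x,y)$,
$$\begin{aligned}
|k(Sx,Sy)-k(x,y)|&=|k(Sx,Sy)-k(T^nx,T^ny)|\\
&\le|k(Sx,Sy)-k(T^nx,Sy)|+|k(T^nx,Sy)-k(T^nx,T^ny)|\\
&=g(x,Sy)+g(y,T^nx).
\end{aligned}$$
The last line has integral $2\iint g<4\eta$. As $\eta$ was arbitrary, $k(Sx,Sy)=k(x,y)$ a.e. Substituting $Sy$ for $y$ in (1) now yields
$$U^tKf(x)=\int k(Sx,Sy)f(Sy)\,d\mu(y)=KU^tf(x).\qquad\square$$

**Remark.** Ergodicity of the flow alone would not suffice. Take $\Phi^tx=x+t$ on $\mathbb R/2\pi\mathbb Z$, with $\Delta t=2\pi$ and $F=\cos$. For every $Q$, the function $d_Q(x,y)=|\cos x-\cos y|$ is $T$-invariant but not flow-invariant.

## 4. Delay-coordinate kernels in the infinite-delay limit

### 4.1. The unnormalized kernels

Say that functions on $X$ or $X\times X$ *converge boundedly* if they are uniformly bounded and converge in $L^1$. They then converge in $L^s$ for all $s<\infty$. Bounded convergence is preserved by exchanging the two variables and by integrating out one of them.

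It is also preserved by substituting finitely many sequences into a function $\varphi$ that is continuous on a compact set containing their joint values. Indeed, by uniform continuity, for each $\eta>0$ there is an $L$ such that $|\varphi(u)-\varphi(v)|\le\eta+L|u-v|$ on that set.

We use the mean ergodic theorem in the following form [11]: if $R$ preserves a probability measure and $g\in L^2$, then $Q^{-1}\sum_{q=0}^{Q-1}g\circ R^q$ converges in $L^2$ to an $R$-invariant function.

Take $R=T\times T$ and $g=d_1^2$. Since $0\le d_Q\le\operatorname{diam}F(X)$ on $X\times X$, the functions $d_Q^2$ converge boundedly to a nonnegative, symmetric, $T$-invariant function $d_\infty^2$. Let $c>0$ and $C$ be the minimum and maximum of $h$ on $[0,\operatorname{diam}F(X)]$. Then, on $X\times X$,
$$c\le k_Q\le C,\qquad k_Q\to k_\infty:=h\circ d_\infty\quad\text{boundedly}.$$

### 4.2. Markov normalization

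Put $\rho=\iint k_\infty\in[c,C]$. Define $p=k_\infty/\rho$ on $X\times X$ and $p=1$ elsewhere. The kernel $p$ is symmetric and $T$-invariant, and satisfies $c/C\le p\le C/c$. By (6), it is Markov.

On $X$, the denominators in (3) satisfy $c\le\rho_Q\le C$ and $c/C\le\sigma_Q\le C/c$. The definition of $\sigma_Q$ gives $\int\tilde p_Q(x,y)\,d\mu(y)=1$ for every $x\in M$. Since $0<b_Q\le\tilde p_Q$, it follows that $0\le r_Q\le1$ on $M$. We may therefore pass to the limit in (3) and (4), one formula at a time:
$$\rho_Q\to\rho,\qquad\sigma_Q\to1,\qquad\tilde p_Q\to p,\qquad b_Q\to p,\qquad r_Q\to0,\qquad p_Q\to p.\tag{7}$$
Each of these sequences converges boundedly.

## 5. Proof of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Claim (i) is Lemma 3 applied to $p$. Claim (ii) follows from (7) and the norm bound in (1).

We turn to Claim (iii) and the remaining properties of $P$. The kernel $k_Q$ is continuous and strictly positive on $M\times M$, and is a function of $(F_Q(x),F_Q(y))$. These properties pass to $\tilde p_Q$ and $p_Q$, because the integrals in (3) and (4) are over a compact set and $r_Q\ge0$. The kernel $p_Q$ is symmetric by construction, and
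$$\int p_Q(x,y)\,d\mu(y)=\frac{(1-r_Q(x))+r_Q(x)+\int r_Q\,d\mu}{1+\int r_Q\,d\mu}=1.$$
Thus $p$, $p_Q$ and $\tilde p_Q$ are real Markov kernels, bounded on $X\times X$. Their operators are real, compact and Markov, and the first two are self-adjoint.

It remains to check ergodicity. Let $a$ be any of the three kernels, so that $a\ge\gamma$ on $X\times X$ for some $\gamma>0$. A function $f\in L^2$ fixed by the corresponding operator is bounded, because $a$ is. After subtracting a constant, we may assume that $\int f\,d\mu=0$. Then, for a.e. $x$,
$$|f(x)|=\Big|\int(a(x,y)-\gamma)f(y)\,d\mu(y)\Big|\le(1-\gamma)\|f\|_{L^\infty},$$
and so $f=0$. $\square$

**Proof of Corollary 2.** If $z$ and $z'$ are Koopman eigenfunctions with the same eigenvalues, ergodicity makes $|z|$ and $z'/z$ constant. Hence $|z_j|=1$ a.e., and the joint eigenspaces are one-dimensional.

Let $g$ be either $p$ or $d_\infty^2$, and let $G$ be its integral operator. By Lemma 3, $G$ commutes with every $U^t$, so $Gz_j=\lambda_jz_j$ for some $\lambda_j$. Since $G$ is compact and self-adjoint, its eigenspaces at nonzero eigenvalues are finite-dimensional, and their closed span is $\overline{\operatorname{ran}G}$. Each of them is invariant under the commuting unitary operators $U^t$, and is therefore spanned by Koopman eigenfunctions. It follows that $\operatorname{ran}G\subseteq\mathcal D$, that $G$ vanishes on $\mathcal D^\perp$, and that
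$$g(x,y)=\sum_j\lambda_jz_j(x)\overline{z_j(y)}\quad\text{in }L^2,\qquad\lambda_j=\iint g(x,y)\overline{z_j(x)}z_j(y)\,d\mu(x)\,d\mu(y).$$
The choice $g=p$ proves Claim (i).

Now take $g=d_\infty^2$. The function $\overline{z_j(x)}z_j(y)$ is $T$-invariant, so its integral against $d_Q^2$ does not depend on $Q$. We may thus compute $\lambda_j$ using
$$d_1^2(x,y)=|F(x)|^2+|F(y)|^2-2F(x)\cdot F(y).$$
This gives $\lambda_j=2\|F\|_{L^2}^2\delta_{j0}-2|\hat F_j|^2$, that is,
$$d_\infty^2(x,y)=2\|F\|_{L^2}^2-2\sum_j|\hat F_j|^2z_j(x)\overline{z_j(y)}.$$
Taking real parts and using $\|F\|_{L^2}^2=\|F-F_{\mathcal D}\|_{L^2}^2+\sum_j|\hat F_j|^2$, we obtain (5). This proves Claim (ii).

If the $z_j$ are continuous, then $|z_j|=1$ everywhere on the support $X$. Since $\sum_j|\hat F_j|^2<\infty$, the series in (5) converges uniformly, which proves Claim (iii). $\square$

## 6. Discussion

**Comparison with earlier proofs.** Several steps above come from [4]: reading $d_Q^2$ as an ergodic average, the constancy of $\rho$, the change of variables that turns flow invariance into commutation, and the use of the bound (1). The mean ergodic theorem supplies the norm convergence in both [4] and [9].

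The difference lies in the proof of flow invariance. In the proof of [4, Theorem 11(i)], the limit is placed in the nullspace of the product generator because it is invariant at time $\Delta t$. That inference relies on the product flow having no nonzero eigenfrequency in $(2\pi/\Delta t)\mathbb Z$, which fails in the example of Section 3. Under Assumption 1 it is true, and its usual justification is the spectral theory of product systems. One can instead use parts (ii) and (iii) of the same theorem. These rest on the splitting $\mathcal D\oplus\mathcal D^\perp$, a pointwise decorrelation lemma, and the continuous spectrum of the product flow. Lemma 3 replaces either route by separability and the triangle inequality, and the description of $d_\infty$ becomes the corollary (5).

**Origin of the ingredients.** The invariance asserted in Lemma 3 is known in ergodic theory. It follows from the classical description of $T\times T$-invariant functions in terms of eigenfunctions. It is also contained in the theory of cube measures; see [13, Lemma 5.5] and [5, Proposition 3.1]. None of these results is used here.

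Two devices in our proof of the lemma are standard in the study of weak mixing. One regards the rows of an invariant kernel as points of a separable metric space, and one bounds an a.e. constant distance by means of a small ball of positive measure. Both appear in the proofs of Theorems 1.1 and 1.2 of [10]. Here they serve to compare $\Phi^t$ with a power of $T$.

The minimum in (4) is the Metropolis–Hastings rule [12]. That rule puts the missing mass $r_Q$ on the diagonal, which can destroy compactness, so we spread it over $X$ instead. The explicit bistochastic normalization of Coifman and Hirn [2] composes the kernel with its transpose, and would have the limit $P^2$ rather than $P$.

## References

Result and section numbers for [4], [5], [9] and [10] refer to the arXiv versions.

1. T. Berry, R. Cressman, Z. Gregurić-Ferenček and T. Sauer, Time-scale separation from diffusion-mapped delay coordinates. *SIAM J. Appl. Dyn. Syst.* **12** (2013), 618–649.
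2. R. R. Coifman and M. J. Hirn, Bi-stochastic kernels via asymmetric affinity functions. *Appl. Comput. Harmon. Anal.* **35** (2013). arXiv:1209.0237.
3. R. R. Coifman and S. Lafon, Diffusion maps. *Appl. Comput. Harmon. Anal.* **21** (2006), 5–30.
4. S. Das and D. Giannakis, Delay-coordinate maps and the spectra of Koopman operators. *J. Stat. Phys.* **175** (2019). arXiv:1706.08544.
5. N. Frantzikinakis and B. Kra, Convergence of multiple ergodic averages for some commuting transformations. *Ergodic Theory Dynam. Systems* **25** (2005). arXiv:math/0406360.
6. D. Giannakis, Data-driven spectral decomposition and forecasting of ergodic dynamical systems. *Appl. Comput. Harmon. Anal.* **47** (2019). arXiv:1507.02338.
7. D. Giannakis, Delay-coordinate maps, coherence, and approximate spectra of evolution operators. *Res. Math. Sci.* **8** (2021). arXiv:2007.02195.
8. D. Giannakis and A. J. Majda, Nonlinear Laplacian spectral analysis for time series with intermittency and low-frequency variability. *Proc. Natl. Acad. Sci.* **109** (2012), 2222–2227.
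9. D. Giannakis, A. Ourmazd, J. Slawinska and Z. Zhao, Spatiotemporal pattern extraction by spectral analysis of vector-valued observables. *J. Nonlinear Sci.* **29** (2019). arXiv:1711.02798.
10. E. Glasner and B. Weiss, Weak mixing properties for nonsingular actions. *Ergodic Theory Dynam. Systems* **36** (2016). arXiv:1308.0159.
11. P. R. Halmos, *Lectures on Ergodic Theory*. Mathematical Society of Japan, 1956.
12. W. K. Hastings, Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57** (1970), 97–109.
13. B. Host and B. Kra, Nonconventional ergodic averages and nilmanifolds. *Ann. of Math.* **161** (2005), 397–488.
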